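# A Short Proof of the Bounds for Testing and Learning Quantum Junta Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-junta channel is an $n$-qubit channel that is the identity outside some set of $k$ qubits. We give short, self-contained proofs of the two main theorems of Bao and Yao [BY23].

1. Testing $k$-junta channels at distance $\varepsilon$ takes $O(k/\varepsilon^2)$ queries, and $\Omega(\sqrt k)$ queries are necessary.
2. Learning a $k$-junta channel to error $\varepsilon$ takes $O(4^k/\varepsilon^2)$ queries, and $\Omega(4^k\log(1/\varepsilon))$ queries are necessary.

The last bound exceeds the original one by a factor of $k$. The proofs use no Fourier analysis of superoperators and no moment matching. They import neither a query lower bound nor a tomography theorem.

## 1 Introduction

Reconstructing an unknown quantum process costs exponentially many queries in the number of qubits. If the process touches only $k$ qubits, one hopes to pay for those alone, even without knowing where they are.

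Bao and Yao [BY23] showed that this is possible. In their model, a query applies an unknown $n$-qubit channel $\Phi$ to part of the algorithm's memory. Closeness is measured by a Frobenius distance $D$ between Choi states, recalled in Section 2. This paper reproves their two theorems in the following explicit form, where $1\le k\le n$ and $0<\varepsilon\le1$.

**Theorem 1 (Testing Quantum $k$-Junta Channels).** *There is an algorithm with $\lceil 20(k+1)/\varepsilon^2\rceil$ queries that always accepts a $k$-junta channel. It rejects with probability at least $9/10$ any channel at distance at least $\varepsilon$ from all $k$-junta channels. Conversely, if $k\ge16$, $n\ge5k$ and $\varepsilon\le1/2$, then every algorithm that is correct with probability at least $9/10$ in both cases makes at least $\sqrt k$ queries.*

**Theorem 2 (Learning Quantum $k$-Junta Channels).** *There is an algorithm that makes $2\lceil 80\cdot4^k/\varepsilon^2\rceil$ queries to a $k$-junta channel $\Phi$ and, with probability at least $9/10$, outputs a $k$-junta channel $\Psi$ with $D(\Phi,\Psi)\le\varepsilon$. Conversely, if $\varepsilon\le1/10$, then every such algorithm makes $\Omega(4^k\log(1/\varepsilon))$ queries, even if it may output an arbitrary channel.*

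The lower bounds in [BY23] leave the parameter ranges implicit, but some restriction is needed. Testing is trivial for $n=k$, and completely depolarizing $k$ qubits gives a junta within distance $\sqrt{(1+4^{-k})/2}$ of every channel.

**Contributions**

1. We obtain the testing lower bound from the birthday bound.
2. We prove the required tomography bound by bounding two variances. The only representation theory involved is Schur's lemma and one highest weight vector, both derived where they are used.
3. We derive the tester and the first stage of the learner from one inequality, and the learning lower bound from a direct dimension count.

**Organization.** Sections 1.1 and 1.2 cover earlier work and the proof ideas. Section 2 fixes notation and Section 3 states the shared inequality. Sections 4 and 5 treat testing and learning, and Section 6 concludes. Appendices A–C contain all proofs.

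### 1.1 Related Work

Atıcı and Servedio [AS07] test Boolean juntas by sampling sets of relevant variables and counting their union. Wang [Wan11] carried this over to unitaries, and Chen, Nadimpalli and Yuen [CNY23] combined such sampling with tomography to learn junta unitaries. The algorithms of [BY23], and ours, follow this pattern. Zhan et al. [ZBY+25] express influence as a process infidelity and approximate a channel by its reduced channel. We use the same approximation, with a proof in the style of the gentle measurement lemma [Win99].

The testing lower bound of [BY23] reduces from Boolean junta testing. It rests on the dual polynomials of Bun, Kothari and Thaler [BKT20], whose bound is $\widetilde\Omega(\sqrt k)$. Moment matching later removed the logarithmic loss [BGY26, KMSS26].

The closest work on testing is that of Jinge Bao, Gao and Yao [BGY26]. They determine the complexity for channels to be $\Theta(k/(\varepsilon^2\log k))$ over a wide parameter range. This is stronger than Theorem 1, and we do not recover it. Our hard unitaries have their form: the addressing construction of [AS07, ABRW16], masked by random phases that are averaged as in Tang and Wright [TW25]. After this averaging, their proof needs an exact simulation by a classical sampling algorithm, concentration estimates, and a moment-matching bound for support size. We show that $\Omega(\sqrt k)$ needs none of these. They also prove $\Omega(\sqrt k/\varepsilon)$ for unitaries using product rotations, again by matching moments.

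The learner of [BY23] calls the tomography theorem of O'Donnell and Wright [OW16, OW17]. The analysis of Keyl's measurement [Key06] in [OW16] uses Schur–Weyl duality, Schur polynomials and the RSK correspondence. Simpler proofs by purification [PSTW25, LT26] give $O(rd/\varepsilon^2)$ copies for rank $r$ and dimension $d$ in trace distance. Theorem 2, however, needs $O(d/\varepsilon^2)$ copies in Frobenius distance at every rank. We keep Keyl's measurement and give a different analysis. It uses the old observation that highest weight vectors have small total variance [DF77].

The dimension bound behind our learning lower bound is that of Bavaresco, Murao and Quintino [BMQ22]. It was combined with packing nets to obtain lower bounds for learning unitaries in [HKOT23, ZLK+24], so we claim no novelty for gaining the factor $k$. We replace the packing by a short calculation.

*Table 1: What each bound rests on.*

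| Bound | In [BY23] | Here |
|---|---|---|
| Testing, upper | Fourier expansion; completing a truncated map to a channel | One Kraus operator; counting |
| Testing, lower | Rounding to Boolean juntas; [BKT20] | Random phases; birthday bound |
| Learning, upper | Influence thresholds; postselection; [OW17] | The tester's inequality; two variances |
| Learning, lower | The communication argument of [CNY23] | Counting monomials; a small-ball estimate |

### 1.2 Techniques

#### 1.2.1 Testing Junta Channels

Apply $\Phi$ to halves of $n$ EPR pairs and record which pairs are damaged. If the pairs outside $T$ are rarely damaged, then replacing them by fresh pairs barely changes the state. The replacement is automatically the Choi state of a $T$-junta channel, so trace preservation never has to be repaired.

For the lower bound, random phases turn the rejection probability of a $t$-query algorithm into a sum of nonnegative terms, each depending on at most $t$ addresses. Nonnegativity lets us apply the birthday bound to each term separately.

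#### 1.2.2 Learning Junta Channels

The learner estimates the marginal of the Choi state on the damaged pairs. On $t$ copies of a $d$-dimensional state, the collective observables have total variance at most $td$. We measure with vectors whose total variance is also at most $td$, and report the means of the vector observed. The triangle inequality bounds the error by these two variances.

For the lower bound, the final state is a polynomial of degree $t$ in the entries of the unknown unitary. It therefore lies in a subspace that is too small to identify a random unitary unless $t$ is large.

## 2 Preliminary

We write $A^*$ for the adjoint, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm. Let $\phi=(|00\rangle+|11\rangle)/\sqrt2$. The *Choi state* $v(\Phi)$ is the result of applying $\Phi$ to the first halves of $n$ pairs, each in the state $\phi$. One query prepares it. The distance of [BY23] is
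$$D(\Phi,\Psi)=\tfrac1{\sqrt2}\,\|v(\Phi)-v(\Psi)\|_2 .$$
It is unchanged if both channels are tensored with an identity channel.

For $T\subseteq[n]$, a *$T$-junta* is a channel on the qubits in $T$ tensored with the identity on $T^c$. It is a *$k$-junta* if $|T|\le k$. For a unitary $U$ we write $\Phi_U(\xi)=U\xi U^*$.

We use the following textbook facts; see [Wat18] for background.

**Fact 3.**

1. *Partial traces do not increase the trace norm. For a unit vector $\psi$ and a state $\sigma$, we have $\frac12\|\psi\psi^*-\sigma\|_1\le\sqrt{1-\psi^*\sigma\psi}$ (Fuchs–van de Graaf).*
2. *An adaptive algorithm with at most $t$ queries to $\Phi_U$ can be purified. It then performs a fixed measurement on $A_t(U\otimes I)A_{t-1}\cdots(U\otimes I)A_0|0\rangle$, where the unitaries $A_i$ do not depend on $U$.*
3. *Given the earlier columns of a Haar random unitary, the next column is a uniform unit vector orthogonal to them. A uniform unit vector $u\in\mathbb C^{r+1}$ satisfies $\Pr[1-|u_1|^2\le s]=s^r$ for $0\le s\le1$.*

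## 3 Influence from the Choi State

Let $\Pi_T$ project every pair outside $T$ onto $\phi$. The *influence* of $T^c$ is
$$\mathrm{Inf}_{T^c}[\Phi]=1-\operatorname{Tr}\big(\Pi_T\,v(\Phi)\big).$$
This is the quantity that [BY23] defines through Fourier coefficients. It can only decrease as $T$ grows. The Choi state $\sigma$ of a $T$-junta satisfies $\sigma=\Pi_T\sigma\Pi_T$.

Define the reduced channel on $T$ and the associated $T$-junta by
$$\Phi_T(\xi)=\operatorname{Tr}_{T^c}\Phi\big(\xi\otimes I/2^{n-|T|}\big),\qquad \Phi^{(T)}=\Phi_T\otimes\mathrm{id}_{T^c}.$$
Half of an EPR pair is maximally mixed, so $v(\Phi_T)$ is the marginal of $v(\Phi)$ on the pairs in $T$.

**Lemma 4 (Influence and Distance).** *For every channel $\Phi$ and set $T$, we have $D(\Phi,\Phi^{(T)})^2\le2\,\mathrm{Inf}_{T^c}[\Phi]$.*

> **Algorithm 1: Damaged-Pairs$(\Phi,t)$**
> 1. Start with $S=\varnothing$.
> 2. Repeat $t$ times: prepare $v(\Phi)$, measure each pair with $\{\phi\phi^*,\,I-\phi\phi^*\}$, and add to $S$ the index of every pair that gives the second outcome.
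> 3. Return $S$.

**Lemma 5 (Property of Algorithm 1).** *If $\Phi$ is a $k$-junta, then $|S|\le k$ with certainty. For every channel $\Phi$,*
$$\mathbb E\Big[\mathbf 1_{|S|\le k}\;D(\Phi,\Phi^{(S)})^2\Big]\le\frac{2(k+1)}t .$$

Both lemmas are proved in Appendix A.

## 4 Testing $k$-Junta Quantum Channels

The upper bound is an immediate consequence of Lemma 5, applied to the following algorithm.

> **Algorithm 2: Tester$(\Phi,k,\varepsilon)$**
> 1. Let $S=\text{Damaged-Pairs}(\Phi,t)$ with $t=\lceil20(k+1)/\varepsilon^2\rceil$.
> 2. Accept if and only if $|S|\le k$.

For the lower bound, let $k\ge16$ and $n\ge5k$. Choose $m=2^\ell$ with $2k\le m<4k$, and put $r=k-\ell$. Since $\ell<2+\log_2k\le7k/16$, we have $r\ge9k/16$ and $\ell+m\le n$.

Take $\ell$ address qubits, with basis indexed by $[m]$, and $m$ data qubits. For a function $g:[m]\to[m]$ and complex numbers $z_1,\dots,z_m$ of modulus one, set
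$$U_{g,z}=\sum_{a\in[m]}z_a\,|a\rangle\langle a|\otimes Z_{g(a)} .$$
Here $Z_j$ is the Pauli $Z$ on data qubit $j$, and any remaining qubits are left alone.

**Lemma 6 (Hard Instances).** *If $g$ takes at most $r$ values, then $\Phi_{U_{g,z}}$ is a $k$-junta. If $g$ is a permutation, then $\Phi_{U_{g,z}}$ has distance more than $1/2$ from every $k$-junta channel.*

**Lemma 7 (Birthday Bound).** *Fix a $t$-query algorithm. Let $p(g)$ be its probability of rejecting $\Phi_{U_{g,z}}$, averaged over independent uniform phases $z_a$. Let $\pi$ be a uniform permutation of $[m]$, and let $h:[m]\to[r]$ be an independent uniform function. Then*
$$\mathbb E\,p(\pi\circ h)\ge\Big(1-\frac{t^2}{2r}\Big)\,\mathbb E\,p(\pi).$$

Appendix B proves these lemmas and Theorem 1.

## 5 Learning $k$-Junta Quantum Channels

The learner needs the following bound. It is due to O'Donnell and Wright [OW16], and we prove it from scratch.

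**Lemma 8 (Tomography).** *There is a measurement on $t$ copies of an unknown $d$-dimensional state $\rho$ that returns a Hermitian matrix $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_2^2\le4d/t$.*

> **Algorithm 3: Learner$(\Phi,k,\varepsilon)$**
> 1. Let $S=\text{Damaged-Pairs}(\Phi,t)$ with $t=\lceil80\cdot4^k/\varepsilon^2\rceil$.
> 2. Prepare $t$ more copies of $v(\Phi)$ and discard the pairs outside $S$. Apply Lemma 8 to obtain $\hat\rho$.
> 3. Among channels on $S$, take the one whose Choi state is nearest to $\hat\rho$ in Frobenius norm. Output its tensor product $\Psi$ with $\mathrm{id}_{S^c}$.

For the lower bound we use a random unitary on the first $k$ qubits. A fixed hypothesis is very unlikely to be close to it.

**Lemma 9 (Small Balls).** *Let $V$ be a Haar random unitary on $k$ qubits, and let $\varepsilon\le1/10$. Every $n$-qubit channel $\Psi$ satisfies*
$$\Pr_V\big[D(\Phi_{V\otimes I},\Psi)\le\varepsilon\big]\le(5\varepsilon)^{4^k/2}.$$

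Appendix C proves these lemmas and Theorem 2.

## 6 Conclusion

All four bounds of [BY23] follow from elementary linear algebra and probability. As in that paper, the resource counted is queries, and the learner measures many copies jointly. Our lower bound proofs use the fact that the channel model supplies no inverse oracle. For testing with inverses, and for the sharp testing complexity, see [BGY26].

## Appendix A. Properties of Influence

### A.1 Proof of Lemma 4

Let $\rho=v(\Phi)$ and $\delta=\mathrm{Inf}_{T^c}[\Phi]$. Let $\mathcal R$ be the channel that replaces the pairs outside $T$ by fresh copies of $\phi$, so that $\mathcal R(\rho)=v(\Phi^{(T)})$. Its Kraus operators are $I\otimes e_1e_j^*$, where $(e_j)$ is an orthonormal basis with $e_1=\phi^{\otimes|T^c|}$. The first of them is $\Pi_T$.

Let $\psi$ purify $\rho$. Keeping only that Kraus operator gives
$$\psi^*\,(\mathcal R\otimes\mathrm{id})(\psi\psi^*)\,\psi\ \ge\ |\psi^*(\Pi_T\otimes I)\psi|^2=(1-\delta)^2 .$$
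By Fact 3(1), the matrix $\Delta=\rho-\mathcal R(\rho)$ satisfies $\frac12\|\Delta\|_1\le\sqrt{2\delta}$. It is Hermitian and traceless, so its positive and negative parts each have trace $\frac12\|\Delta\|_1$. Hence
$$D(\Phi,\Phi^{(T)})^2=\tfrac12\|\Delta\|_2^2\le\big(\tfrac12\|\Delta\|_1\big)^2\le2\delta.\qquad\blacksquare$$

### A.2 Proof of Lemma 5

A round reports some index outside $T$ with probability $\mathrm{Inf}_{T^c}[\Phi]$. This is zero for a $T$-junta, which proves the first claim.

Let $S_i$ be the set after $i$ rounds, and let $f(T)=\mathbf 1_{|T|\le k}\,\mathrm{Inf}_{T^c}[\Phi]$. Then $\mathbb E f(S_i)$ is the probability of the event that $|S_i|\le k$ and $S_{i+1}\ne S_i$. In any run, at most $k+1$ of these events occur. Since $f$ can only decrease as its argument grows,
$$t\,\mathbb Ef(S_t)\le\sum_{i=0}^{t-1}\mathbb Ef(S_i)\le k+1 .$$
Now apply Lemma 4. $\blacksquare$

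## Appendix B. Testing Quantum $k$-Junta Channels, Proof of Theorem 1

### B.1 $O(k/\varepsilon^2)$ Upper Bound

By Lemma 5, Algorithm 2 always accepts a $k$-junta. Suppose $\Phi$ has distance at least $\varepsilon$ from all $k$-juntas. Then $D(\Phi,\Phi^{(S)})\ge\varepsilon$ whenever $|S|\le k$, so Lemma 5 gives
$$\varepsilon^2\Pr[|S|\le k]\le 2(k+1)/t\le\varepsilon^2/10.\qquad\blacksquare$$

*Remark.* The tester of [BY23] uses only single-qubit operations. Ours can too, with the two-basis sampler of [ZBY+25]. In each round choose $P\in\{X,Z\}$ uniformly, measure $P$ on all $2n$ qubits, and report the pairs whose outcomes differ. This is equivalent to feeding $\Phi$ a uniformly random product eigenstate of $P$ and reporting the flipped qubits.

Let $Q_P$ project onto agreement outside $T$. The projectors $Q_X$ and $Q_Z$ commute and have product $\Pi_T$, so
$$\tfrac12(I-\Pi_T)\le I-\tfrac12(Q_X+Q_Z)\le I-\Pi_T.$$
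The proof of Lemma 5 therefore goes through with twice the constant.

### B.2 $\Omega(\sqrt k)$ Lower Bound

**Proof of Lemma 6.** If $g$ takes at most $r$ values, then $U_{g,z}$ acts on at most $\ell+r=k$ qubits.

Now let $g$ be a permutation and let $|T|\le k$. The Choi state is $uu^*$, where
$$u=\frac1{\sqrt m}\sum_{a\in[m]}z_a\,|a\rangle|a\rangle\otimes Z_{g(a)}\,\phi^{\otimes(n-\ell)} .$$
The $m$ terms are orthogonal. Since $(Z\otimes I)\phi\perp\phi$, the projector $\Pi_T$ annihilates term $a$ unless data qubit $g(a)$ lies in $T$. At most $k$ terms remain, so $\|\Pi_Tu\|^2\le k/m\le1/2$.

The map $A\mapsto\Pi_TA\Pi_T$ is an orthogonal projection on matrices, and it fixes the Choi state $\sigma$ of any $T$-junta. Therefore
$$\|uu^*-\sigma\|_2^2\ge\|uu^*\|_2^2-\|\Pi_Tuu^*\Pi_T\|_2^2=1-\|\Pi_Tu\|^4\ge\tfrac34 .$$
The distance is thus at least $\sqrt{3/8}>1/2$. $\blacksquare$

**Proof of Lemma 7.** Substitute the sum defining $U_{g,z}$ into Fact 3(2) and collect monomials in $z$. The final state becomes $\sum_\alpha z^\alpha\psi_\alpha(g)$, summed over monomials of degree $t$.

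The value $g(a)$ enters only together with a factor $z_a$. So $\psi_\alpha(g)$ depends only on the restriction of $g$ to $\operatorname{supp}\alpha$, a set of at most $t$ addresses. Distinct monomials are orthonormal under uniform phases. If $Q$ is the rejecting projector, it follows that
$$p(g)=\sum_\alpha p_\alpha(g),\qquad p_\alpha(g)=\|Q\psi_\alpha(g)\|^2\ge0 .$$

Fix $\alpha$. By a union bound over pairs, $h$ is injective on $\operatorname{supp}\alpha$ with probability at least $1-t^2/(2r)$. For each such $h$, both $\pi\circ h$ and $\pi$ restrict to a uniform injection from $\operatorname{supp}\alpha$ to $[m]$. The other choices of $h$ contribute a nonnegative amount. Hence
$$\mathbb E\,p_\alpha(\pi\circ h)\ge\Big(1-\frac{t^2}{2r}\Big)\,\mathbb E\,p_\alpha(\pi).$$
Sum over $\alpha$. $\blacksquare$

**Proof of the lower bound.** The function $\pi\circ h$ takes at most $r$ values. By Lemma 6, a correct tester has $p(\pi\circ h)\le1/10$ and $p(\pi)\ge9/10$ for all $\pi$ and $h$. Lemma 7 then forces $1-t^2/(2r)\le1/9$. Thus $t^2\ge16r/9\ge k$. $\blacksquare$

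## Appendix C. Learning Quantum $k$-Junta Channels, Proof of Theorem 2

### C.1 Tomography, Proof of Lemma 8

For a $d\times d$ matrix $A$, let $A^{(i)}$ denote $A$ acting on the $i$-th factor of $(\mathbb C^d)^{\otimes t}$. For Hermitian $Y$, put
$$L(A)=\sum_{i=1}^tA^{(i)},\qquad L_Y(A)=L(A)-\operatorname{Tr}(YA)\,I .$$
Then $L(A)^*=L(A^*)$ and $[L(A),L(B)]=L([A,B])$. Write $E_{ab}=|a\rangle\langle b|$ and $R=(\rho^{\otimes t})^{1/2}$.

**The variance of the input.** The operator $L_{t\rho}(E_{ab})$ is a sum of $t$ terms on different factors, each of mean zero under $\rho$. The cross terms in its second moment vanish, so
$$\sum_{a,b}\|R\,L_{t\rho}(E_{ab})\|_2^2=t\sum_{a,b}\big(\rho_{aa}-|\rho_{ab}|^2\big)\le td. \tag{1}$$

**Invariant subspaces.** Call a subspace *invariant* if every $U^{\otimes t}$, with $U$ unitary, preserves it. Orthogonal complements of invariant subspaces are invariant. So we may fix an orthogonal decomposition of $(\mathbb C^d)^{\otimes t}$ into minimal nonzero invariant subspaces $W$, with projectors $P_W$.

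Differentiating $(e^{isA})^{\otimes t}$ at $s=0$ shows that $L(A)$ preserves $W$ for Hermitian $A$, and hence for all $A$ by linearity. For $x\in W$ and Haar measure $dU$, we have Schur's identity
$$\dim W\int (U^{\otimes t}x)(U^{\otimes t}x)^*\,dU=\|x\|^2P_W. \tag{2}$$
Indeed, the left side is a Hermitian operator on $W$ that commutes with every $U^{\otimes t}$. Its eigenspaces are invariant, so by minimality it is a scalar. The trace determines the scalar.

**A vector of small variance in each $W$.** The operators $L(E_{aa})$ commute, are positive semidefinite, and sum to $tI$. Among their common unit eigenvectors in $W$, choose one, $w$, whose eigenvalues $\lambda_1,\dots,\lambda_d$ minimize $\sum_aa\lambda_a$.

Let $a<b$. By the commutation relation, applying $L(E_{ab})$ raises $\lambda_a$ by one and lowers $\lambda_b$ by one. Minimality forces $L(E_{ab})w=0$, and so
$$\|L(E_{ba})w\|^2=w^*[L(E_{ab}),L(E_{ba})]\,w=\lambda_a-\lambda_b .$$
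Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $L_\Lambda(E_{aa})w=0$, and $L_\Lambda(E_{ab})=L(E_{ab})$ for $a\neq b$. The $\lambda_a$ are nonnegative with sum $t$, so
$$\sum_{a,b}\|L_\Lambda(E_{ab})w\|^2=\sum_{a<b}(\lambda_a-\lambda_b)\le td. \tag{3}$$

**The measurement.** For each $W$, with its own $w$ and $\Lambda$, put $w_U=U^{\otimes t}w$ and $Y=U\Lambda U^*$. By (2),
$$\sum_W\dim W\int w_Uw_U^*\,dU=I. \tag{4}$$
This defines a measurement. On $\rho^{\otimes t}$, the outcome $(W,U)$ has density $\dim W\,\|Rw_U\|^2$. We output $\hat\rho=Y/t$.

**The error.** For every matrix $A$,
$$\operatorname{Tr}\big((Y-t\rho)A\big)\,Rw_U=R\,L_{t\rho}(A)\,w_U-R\,L_Y(A)\,w_U .$$
Apply $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ and sum over $A$ in an orthonormal basis of matrices. Each of the three resulting sums is the squared Hilbert–Schmidt norm of a linear map of $A$, so it does not depend on the basis.

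Use the basis $(UE_{ab}U^*)$ in the last sum and $(E_{ab})$ in the others. Since $L_Y(UAU^*)\,w_U=U^{\otimes t}L_\Lambda(A)\,w$, we get
$$\|Y-t\rho\|_2^2\,\|Rw_U\|^2\le2\sum_{a,b}\|R\,L_{t\rho}(E_{ab})\,w_U\|^2+2\sum_{a,b}\|R\,U^{\otimes t}L_\Lambda(E_{ab})\,w\|^2 .$$

Multiply by $\dim W$, integrate over $U$ and sum over $W$. On the right, use (4) for the first term, and (2) with $x=L_\Lambda(E_{ab})w\in W$ for the second:
$$\mathbb E\|Y-t\rho\|_2^2\le2\sum_{a,b}\|R\,L_{t\rho}(E_{ab})\|_2^2+2\sum_W\operatorname{Tr}(\rho^{\otimes t}P_W)\sum_{a,b}\|L_\Lambda(E_{ab})w\|^2 .$$
By (1) and (3), this is at most $4td$. Divide by $t^2$. $\blacksquare$

### C.2 $O(4^k/\varepsilon^2)$ Upper Bound

By Lemma 5, we have $|S|\le k$ and $\mathbb E\,D(\Phi,\Phi^{(S)})^2\le2(k+1)/t$.

Given $S$, Step 2 of Algorithm 3 estimates $v(\Phi_S)$, which has dimension at most $4^k$. The Choi states of channels on $S$ form a compact convex set containing $v(\Phi_S)$. Projecting onto this set in Step 3 therefore does not increase the error. Lemma 8 gives $\mathbb E\,D(\Phi^{(S)},\Psi)^2\le2\cdot4^k/t$.

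By the triangle inequality,
$$\mathbb E\,D(\Phi,\Psi)^2\le\frac{4(k+1)+4\cdot4^k}t\le\frac{8\cdot4^k}t\le\frac{\varepsilon^2}{10}.$$
Markov's inequality gives success probability at least $9/10$, and the algorithm makes $2t$ queries. $\blacksquare$

### C.3 $\Omega(4^k\log(1/\varepsilon))$ Lower Bound

**Proof of Lemma 9.** Let $K=2^k$. We may assume that some $V_0$ lies in the event. Then every $V$ in the event has $D(\Phi_V,\Phi_{V_0})\le2\varepsilon$. By Haar invariance, it suffices to bound the probability that $D(\Phi_V,\mathrm{id})\le2\varepsilon$.

Put $x_j=1-|V_{jj}|^2$. Both Choi states are pure, with overlap $\operatorname{Tr}V/K$. Cauchy–Schwarz gives
$$D(\Phi_V,\mathrm{id})^2=1-\frac{|\operatorname{Tr}V|^2}{K^2}\ge\frac1K\sum_{j=1}^Kx_j .$$

Condition on the first $j-1$ columns. Column $j$ is then uniform in a subspace of dimension $K-j+1$. The entry $V_{jj}$ is its inner product with the projection of $|j\rangle$ onto that subspace, which has norm at most one. So Fact 3(3) gives $\Pr[x_j\le s]\le s^{K-j}$ for all $s\ge0$. With $\theta=(K-1)/(8\varepsilon^2)$,
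$$\mathbb E\big[e^{-\theta x_j}\mid\text{earlier columns}\big]\le\int_0^\infty\theta e^{-\theta s}s^{K-j}\,ds=\frac{(K-j)!}{\theta^{K-j}}\le(8\varepsilon^2)^{K-j}.$$
Multiply these bounds and apply Markov's inequality:
$$\Pr\Big[\sum_jx_j\le4K\varepsilon^2\Big]\le e^{4K\varepsilon^2\theta}\,(8\varepsilon^2)^{K(K-1)/2}=(8e\varepsilon^2)^{K(K-1)/2}.$$
This is at most $(5\varepsilon)^{K^2/2}$, because $8e<25$, $5\varepsilon<1$ and $K(K-1)\ge K^2/2$. $\blacksquare$

**Proof of the lower bound.** Let $d=4^k$, and run a $t$-query learner on $\Phi_{V\otimes I}$. By Fact 3(2), its final state $\psi_V$ is a homogeneous polynomial of degree $t$ in the $d$ entries of $V$, with fixed vector coefficients. Let $P$ project onto the span of these coefficients. Then $\psi_V\psi_V^*\le P$ for every $V$, and
$$\operatorname{Tr}P\le\binom{t+d-1}t\le8^t\sum_{s\ge0}\binom{s+d-1}s8^{-s}=8^t(8/7)^d .$$

Let $M$ be the final measurement, whose outcome is the hypothesis $\Psi$. Average the success probability over Haar random $V$, replace $\psi_V\psi_V^*$ by $P$, and apply Lemma 9:
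$$\frac9{10}\le\int\Pr_V\big[D(\Phi_{V\otimes I},\Psi)\le\varepsilon\big]\,\operatorname{Tr}\big(P\,M(\mathrm d\Psi)\big)\le(5\varepsilon)^{d/2}\operatorname{Tr}P\le8^t(7\varepsilon)^{d/2}.$$
For $\varepsilon\le1/10$ we have $7\varepsilon\le\varepsilon^{1/7}$. Therefore
$$t\ln8\ge\tfrac d{14}\ln(1/\varepsilon)-\ln(10/9).$$
Since $d\ge4$ and $\varepsilon\le1/10$, this gives $t\ge 4^k\ln(1/\varepsilon)/40$. $\blacksquare$
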